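# Characterization and Regularity of Value Functions near a Hamiltonian Saddle Point in Discounted Convex Lagrange Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Rockafellar's curvature assumption, the stable manifold of the Hamiltonian system of a discounted convex Lagrange problem on $\mathbb R^n$ is locally the graph of a homeomorphism $-\nabla f_+$, where $f_+$ is the value function. The Hamiltonian need not be differentiable. The question considered here is which functions $f_+$ arise in this way. A necessary and sufficient condition is given for every $n$. For $n=1$, on a compact interval not containing the stationary point, the condition is that $f_+''$ be bounded away from zero and have bounded Zygmund variation. For every $n$, the homeomorphism and its inverse are Hölder continuous of order $1/2$ near the stationary point. Their derivatives belong to weak $L^2$ if $n=1$ or if the mixed second derivatives of the Hamiltonian are bounded. Both exponents are best possible. For $n=2$, with no further hypothesis, the derivatives are locally in $L^{3/2}$ in a punctured neighborhood of the stationary point.

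## 1. Introduction

Let $L:\mathbb R^n\times\mathbb R^n\to(-\infty,+\infty]$ be a lower semicontinuous convex function with $L\ge L(0,0)=0$. For $\rho>0$, set

$$f_+(a)=\inf\Big\{\int_0^{+\infty}L(x(t),\dot x(t))e^{-\rho t}\,dt\ \Big|\ x(0)=a\Big\},\tag{1.1}$$

the infimum being over absolutely continuous arcs. A discounted convex problem takes this form when a stationary point is moved to the origin [11, Section 1]. The Hamiltonian

$$H(x,p)=\sup_\zeta\{p\cdot\zeta-L(x,\zeta)\}\tag{1.2}$$

is concave in $x$ and convex in $p$. The associated system is

$$(-\dot p+\rho p,\ \dot x)\in\partial H(x,p)\quad\text{a.e.},\tag{1.3}$$

where $\partial H$ is the product of the superdifferential in $x$ and the subdifferential in $p$. The constants $\alpha>0$, $\beta>0$ and $\rho$ will always satisfy $\rho^2<4\alpha\beta$.

**Curvature Assumption.** *On an open convex neighborhood $U\times V$ of $(0,0)$, the function $H(x,p)+\frac\alpha2|x|^2-\frac\beta2|p|^2$ is finite and concave–convex.* The assumption is called *global* if $U=V=\mathbb R^n$.

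Rockafellar [11, Theorems 1 and 2] proved that there are then arbitrarily small bounded open neighborhoods $U_+$ and $V_+$ of $0$, with the closure of $U_+\times V_+$ in $U\times V$, having the following properties. The function $f_+$ is continuously differentiable on $U_+$, and $-\nabla f_+$ is a homeomorphism of $U_+$ onto $V_+$. From each point of its graph there issues exactly one solution of (1.3) tending to $(0,0)$. This *stable solution* stays on the graph, and its $x$-component is optimal in (1.1). Under the global assumption these conclusions hold on all of $\mathbb R^n$ [11, Theorem 4]. One can then take $U_+=\{a\mid a\cdot\nabla f_+(a)<c\}$ with $c$ as large as desired.

Which homeomorphisms actually occur? Since the right side of (1.3) may be discontinuous on a dense set, one might expect every strictly convex $C^1$ function to be a possible $f_+$. We shall see that even some strongly convex functions of class $C^2$ are excluded.

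Our starting point is a criterion valid in all dimensions. For a differentiable convex function $f$, write

$$D(x',x)=f(x')-f(x)-\nabla f(x)\cdot(x'-x).$$

**Theorem 1.** *Let $f$ be strictly convex and $C^1$ on a ball about $0$, with $f(0)=0$ and $\nabla f(0)=0$. Then $f=f_+$ near $0$, for some $L$ satisfying the curvature assumption with the constants $\alpha,\beta,\rho$, if and only if there are bounded $\mathbb R^n$-valued functions $v,u$ on a neighborhood of $0$, vanishing at $0$, such that*

$$v(x')\cdot(y'-y)-u(x)\cdot(x'-x)\ \ge\ \tfrac\alpha2|x'-x|^2+\tfrac\beta2|y'-y|^2-\rho D(x',x)\tag{1.4}$$

*for all $x,x'$ in that neighborhood, where $y=\nabla f(x)$ and $y'=\nabla f(x')$.*

For $n=1$ the unknowns $v,u$ can be eliminated. Given a real function $P$ on a compact interval $I$, let $e(P;s,t)$ be the supremum on $[s,t]$ of $|P-\ell|$, where $\ell$ is the affine function agreeing with $P$ at $s$ and $t$. The *Zygmund variation* of $P$ is

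$$Z(P;I)=\sup\sum_i e(P;t_{i-1},t_i),\tag{1.5}$$

the supremum being over all partitions of $I$. The first of our two main results is the following.

**Theorem 2.** *Let $n=1$, let $I=[a,b]$ with $0<a<b$, and let $\gamma$ be a positive function on $I$. For any fixed $\alpha,\beta,\rho$ as above, the following are equivalent.*

(a) *There is an $L$ satisfying the curvature assumption, with $I\subset U_+$ and $f_+'=\gamma$ on $I$.*

(b) *$\gamma$ is an indefinite integral of a function $P$ with $\inf P>0$ and $Z(P;I)<\infty$.*

*In (a) the assumption may be required to be global. When these conditions hold, $\gamma$ has finite positive one-sided derivatives everywhere, and it is differentiable outside a countable set.*

Intervals to the left of $0$ are covered by reflection. Thus a one-sector value function is twice differentiable at all but countably many points of $U_+$, although no derivative of $L$ has been assumed. The class in (b) is a narrow one. It admits a nowhere differentiable Weierstrass function as $f_+''$, yet for every $\theta<1$ it omits a strongly convex function of class $C^{2,\theta}$ (Example 2).

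The second main result holds in any dimension, and in a full neighborhood of the stationary point.

**Theorem 3.** *Under the curvature assumption there is an open ball $W$ about $0$ with the following properties.*

(a) *$\nabla f_+$ is Hölder continuous of order $1/2$ on $W$.*

(b) *Suppose that $n=1$, or that the distributional derivatives $\partial^2H/\partial x_i\partial p_k$ are bounded near $(0,0)$. Then $\nabla f_+\in W^{1,1}(W)$, and for some constant $C$,*

$$\operatorname{meas}\{x\in W\mid |\nabla^2f_+(x)|>K\}\le C/K^2\qquad\text{for all }K>0.\tag{1.6}$$

(c) *If $n=2$, then $\nabla f_+\in W^{1,1}(W)\cap W^{1,3/2}_{\rm loc}(W\setminus\{0\})$.*

*The same assertions hold for the inverse of $\nabla f_+$. The exponent in (a) cannot be increased, and weak $L^2$ in (b) cannot be replaced by $L^2$.*

The hypothesis in (b) holds whenever $H(x,p)=G(p)-F(x)+p\cdot Mx$, that is, for linear dynamics and separable costs, whatever the kinks of $F$ and $G$. We do not know whether it can be dropped for $n\ge2$. The exponent in (c) is not claimed to be sharp.

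First-order differentiability of value functions is treated in [1, 11]. The results known to us on second derivatives, or on Lipschitz gradients, assume corresponding smoothness of the data; see Santos [12], Santos and Vila [13], and Goebel [4]. The same is true of the theorem of Bianchini, De Lellis and Robyr [2], which excludes a Cantor part in the Hessian for uniformly convex $C^2$ Hamiltonians. The exponent $1/2$ appears for discrete-time policy functions in Montrucchio [9].

Inverse problems have mainly concerned the policy function, beginning with Boldrin and Montrucchio [3]. Theorem 1 is a continuous-time counterpart of the conditions of Mitra and Sorger [8] on a policy and a value function jointly, and its idea is theirs. Zygmund variation, defined by midpoint differences, and its relation to cross-ratio distortion come from the work of Hu and Sullivan [7] on circle diffeomorphisms. We know of no earlier appearance of it in the calculus of variations.

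Section 2 collects estimates for stable solutions. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, respectively, except for the sharpness assertions, which are among the examples in Section 6. Only Sections 1–4 of [11] are used.

## 2. Estimates along Stable Solutions

It is convenient to put $y=-p$ and $z=(x,y)$. Then (1.3) becomes

$$(\dot y-\rho y,\ \dot x)\in\partial H(x,-y),\tag{2.1}$$

and $y=\nabla f_+(x)$ along stable solutions. On $U\times V$ the multifunction $\partial H$ has nonempty values, is locally bounded, and has a closed graph [10, Section 35]. In particular, stable solutions have uniformly bounded speed.

Let $\sigma>0$ be the least eigenvalue of the form $\alpha\lambda^2-\rho\lambda\mu+\beta\mu^2$. By [11, (3.11)], any two solutions lying in $U\times V$ satisfy

$$\frac d{dt}\,(x-x')\cdot(y-y')\le-\sigma|z-z'|^2\quad\text{a.e.}\tag{2.2}$$

**Proposition 1.** *One has*

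$$H(a,-\nabla f_+(a))=-\rho f_+(a)\qquad\text{for all }a\in U_+.\tag{2.3}$$

*If $z$ and $z'$ are stable solutions with speeds at most $R$, then at every time $t$,*

$$(x-x')\cdot(y-y')\ge\sigma\int_t^\infty|z-z'|^2ds,\tag{2.4}$$

$$|z-z'|^2\le(6R/\sigma)\min\{|x-x'|,\,|y-y'|\}.\tag{2.5}$$

*Moreover, at almost every $t$,*

$$\dot x\cdot\dot y\ge\sigma\int_t^\infty|\dot z|^2ds\ge\sigma^2|z|^2/8.\tag{2.6}$$

*Proof.* Optimality gives $f_+(x(t))=\int_t^\infty e^{-\rho(s-t)}L(x,\dot x)\,ds$, so that $y\cdot\dot x=\rho f_+(x)-L(x,\dot x)$ a.e. By (2.1), also $L(x,\dot x)=-y\cdot\dot x-H(x,-y)$. Hence (2.3) holds at $x(t)$ for almost every $t$, and by continuity at $t=0$.

Integration of (2.2) yields (2.4). Put $d=|z(t)-z'(t)|$. Since $|z(s)-z'(s)|\ge d-2R(s-t)$, the right side of (2.4) is at least $\sigma d^3/6R$. The left side is at most $d\min\{|x-x'|,|y-y'|\}$. This proves (2.5).

Now apply (2.4) to $z'=z(\cdot+\tau)$, divide by $\tau^2$, and let $\tau\downarrow0$. Fatou's lemma gives the first inequality in (2.6). Taking $z'=0$ instead, we get $\sigma\int_t^\infty|z|^2\le\frac12|z(t)|^2$. Hence $|z(s)|\le\frac12|z(t)|$ for some $s\in[t,t+2/\sigma]$. The Cauchy–Schwarz inequality then gives $\int_t^s|\dot z|^2\ge\sigma|z(t)|^2/8$. ∎

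The next proposition identifies $f_+$ from (2.3). Uniqueness results of this kind for $\rho=0$ are given in [5].

**Proposition 2.** *Let $f$ be strictly convex and $C^1$ on an open convex set $\Omega\ni0$, with $f(0)=0$ and $\nabla f(0)=0$. Suppose that $H(x,-\nabla f(x))=-\rho f(x)$ on $\Omega$. If the stable solution with $x(0)=a$ stays in $\Omega\times\nabla f(\Omega)$, then $\nabla f_+(a)=\nabla f(a)$ and $f_+(a)=f(a)$. In particular, $f_+=f$ near $0$.*

*Proof.* The set $\nabla f(\Omega)$ is open, and the conjugate $f^*$ is $C^1$ on it, with gradient inverse to $\nabla f$. Along the solution, put

$$\eta=\nabla f(x),\qquad\xi=\nabla f^*(y),\qquad\theta=f(x)+f^*(y)-x\cdot y\ge0.$$

The subgradient inequalities contained in (2.1) give

$$-\rho f(x)=H(x,-\eta)\ge H(x,-y)+\dot x\cdot(y-\eta),$$

$$-\rho f(\xi)=H(\xi,-y)\le H(x,-y)+(\dot y-\rho y)\cdot(\xi-x).$$

Consequently

$$\dot\theta=(\eta-y)\cdot\dot x+(\xi-x)\cdot\dot y\ge\rho\,[f(x)-f(\xi)+y\cdot(\xi-x)]=\rho\theta\ge0.$$

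Since $\theta(t)\to0$, it follows that $\theta\equiv0$. Thus $y(0)=\nabla f(a)$, and (2.3) gives $f_+(a)=f(a)$. The last assertion holds because $U_+\times V_+$ can be taken arbitrarily small. ∎

## 3. Construction of the Hamiltonian

**Proposition 3.** *Let $f$ be convex and $C^1$, with bounded gradient, on a bounded open convex set $\Omega\ni0$, and let $f(0)=0$, $\nabla f(0)=0$. Suppose that (1.4) holds on $\Omega$ with $v,u$ bounded and vanishing at $0$. Then there is an $L$ satisfying the global curvature assumption such that $H(x,-\nabla f(x))=-\rho f(x)$ on $\Omega$.*

*Proof.* For $a\in\Omega$ put $p_a=-\nabla f(a)$ and

$$h_a=-\rho f(a)+\tfrac\alpha2|a|^2-\tfrac\beta2|p_a|^2,\qquad r_a=-u(a)+\rho p_a+\alpha a,\qquad s_a=-v(a)-\beta p_a.$$

Expansion of the squares shows that (1.4), with $x=a$ and $x'=b$, is the same as

$$h_b+s_b\cdot(p_a-p_b)\le h_a+r_a\cdot(b-a).\tag{3.1}$$

Choose $R\ge\sup|s_a|$ and define

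$$\hat H(x,p)=\max_{|\zeta|\le R}\ \inf_{a\in\Omega}\{(p-p_a)\cdot\zeta+h_a+r_a\cdot(x-a)\}.$$

This function is finite. It is concave in $x$, because the infimum is jointly concave in $(x,\zeta)$. It is convex in $p$, being a maximum of affine functions of $p$. We have

$$\hat H(x,p_a)\le h_a+r_a\cdot(x-a),\qquad\hat H(a,p)\ge h_a+s_a\cdot(p-p_a).$$

The first inequality is immediate, and the second follows from (3.1) on taking $\zeta=s_a$. Hence $\hat H(a,p_a)=h_a$ and $(r_a,s_a)\in\partial\hat H(a,p_a)$.

Let $H=\hat H-\frac\alpha2|x|^2+\frac\beta2|p|^2$. Then $H(a,p_a)=-\rho f(a)$, and $(0,0)\in\partial H(0,0)$. The function $L(x,\zeta)=\sup_p\{p\cdot\zeta-H(x,p)\}$ is finite and convex, satisfies $L\ge L(0,0)=0$, and has $H$ as its Hamiltonian. ∎

*Proof of Theorem 1.* Sufficiency follows from Propositions 3 and 2. For necessity, let $f=f_+$. For each $x\in U_+$, with $y=\nabla f(x)$, choose $v(x),u(x)$ so that

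$$(-u(x)-\rho y,\ -v(x))\in\partial H(x,-y),\tag{3.2}$$

taking $v(0)=u(0)=0$. These functions are bounded. We estimate $H(x',-y)$ from both sides, using (2.3) and the curvature assumption:

$$H(x',-y)\ge-\rho f(x')-v(x')\cdot(y'-y)+\tfrac\beta2|y'-y|^2,$$

$$H(x',-y)\le-\rho f(x)-(u(x)+\rho y)\cdot(x'-x)-\tfrac\alpha2|x'-x|^2.$$

Together these give (1.4). ∎

Note that (1.4) has been obtained on all of $U_+$, and for every choice in (3.2).

## 4. The One-Dimensional Case

We first record a property of Zygmund variation. The proof is by approximation with piecewise affine functions having free knots, a familiar device.

**Proposition 4.** *If $Z(\psi;I)<\infty$, then $\psi$ has one-sided limits everywhere and at most countably many discontinuities. Moreover, $Z(F\circ\psi;I)<\infty$ for every $F$ of class $C^2$ on a compact interval containing $\psi(I)$.*

*Proof.* The function $\psi$ is bounded, as the trivial partition shows. Write $I=[a,b]$, $\omega(t)=Z(\psi;[a,t])$ and $Z=\omega(b)$. Then $\omega$ is nondecreasing, and

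$$e(\psi;s,t)\le\omega(t)-\omega(s).\tag{4.1}$$

For each $j\ge0$, remove at most $2^j+2$ points from $I$, including its endpoints, so that $\omega$ oscillates by at most $2^{-j}Z$ on each remaining open interval. On such an interval, $\psi$ is within $2^{-j}Z$ of an affine function. To see this, apply (4.1) on compact subintervals and take a limit of the chords. Let $\psi_j$ equal these affine functions on the open intervals and equal $\psi$ at the removed points.

The difference $\psi_{j+1}-\psi_j$ is bounded by $2^{1-j}Z$ and has $O(2^j)$ affine pieces. Its total variation is therefore at most $CZ$. For the seminorm

$$[\phi]=\sup\Big(\sum_i|\phi(t_i)-\phi(t_{i-1})|^2\Big)^{1/2},$$

taken over partitions, this gives $[\psi_{j+1}-\psi_j]\le CZ\,2^{-j/2}$. Since $[\psi_0]<\infty$ and $\psi_j\to\psi$ uniformly, we obtain $[\psi]<\infty$. The first assertion follows.

For the second, compare $F\circ\psi$ with $F\circ\ell$, where $\ell$ is the chord of $\psi$ on $[s,t]$. This gives

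$$e(F\circ\psi;s,t)\le\|F'\|_\infty\,e(\psi;s,t)+\tfrac18\|F''\|_\infty|\psi(t)-\psi(s)|^2,$$

which can be summed over any partition. ∎

Now let $n=1$. For $s<t$ write

$$h=t-s,\qquad k=f'(t)-f'(s),\qquad m=k/h,\qquad q=\tfrac12(\alpha h^2+\beta k^2).$$

Condition (1.4) is then the pair of inequalities

$$v(t)k-u(s)h\ge q-\rho D(t,s),\qquad u(t)h-v(s)k\ge q-\rho D(s,t),\tag{4.2}$$

in which both values of $D$ lie in $[0,hk]$. Observe also that $xf_+'(x)$ is nonincreasing along a stable solution, by (2.2). Hence $x$ and $y$ move monotonically toward $0$.

Both halves of Theorem 2 pass through the relation

$$\big|\log\big(m\,\psi(s)\psi(t)\big)\big|\le\mu(t)-\mu(s)\qquad(s<t),\tag{4.3}$$

where $\psi$ lies between two positive constants and $\mu$ is bounded. For $\psi=(f'')^{-1/2}$, the left side measures the distortion of cross-ratios by $f'$.

*Proof of Theorem 2.* (a) ⇒ (b). For each $x\in I$, let $(-v(x),-u(x))$ be a cluster point, as $t\downarrow0$, of the velocities of the stable solution starting at $x$. Only times at which (2.1) and (2.6) hold are used. Then (3.2) holds, $v$ and $u$ are nonnegative and bounded, and $vu\ge\sigma^2a^2/8$. Therefore $v,u\ge c$ on $I$ for some $c>0$.

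By (4.2), $v(t)+\rho h\ge u(s)/m$ and $u(t)+\rho k\ge mv(s)$. Hence

$$v(t)e^{\rho h/c}\ge u(s)/m,\qquad u(t)e^{\rho k/c}\ge m\,v(s).$$

These inequalities imply (4.3) for

$$\psi=(v/u)^{1/2},\qquad\mu(x)=\tfrac12\log\big(v(x)u(x)\big)+(\rho/c)\big(x+\gamma(x)\big).$$

In particular, $\mu$ is nondecreasing and $\gamma$ is Lipschitz.

Take $s<r<t$ in $I$, and put $\Delta=\mu(t)-\mu(s)$. Apply (4.3) to each term of the identity

$$\gamma(t)-\gamma(s)=[\gamma(r)-\gamma(s)]+[\gamma(t)-\gamma(r)],$$

and multiply by $\psi(s)\psi(r)\psi(t)$. We obtain

$$\theta_0(t-s)\psi(r)=\theta_1(r-s)\psi(t)+\theta_2(t-r)\psi(s),\qquad e^{-\Delta}\le\theta_i\le e^{\Delta}.$$

Thus the ratio of $\psi$ to its chord on $[s,t]$ lies between $e^{-2\Delta}$ and $e^{2\Delta}$. It follows that $e(\psi;s,t)\le C(\mu(t)-\mu(s))$, so $Z(\psi;I)<\infty$.

By Proposition 4, $P=\psi^{-2}$ has finite Zygmund variation, and $\psi$ is continuous outside a countable set. Wherever $\psi$ and $\mu$ are both continuous, (4.3) shows that $\gamma'=P$. This proves (b). The final assertion of the theorem follows from (b) and Proposition 4.

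(b) ⇒ (a). Let $\Omega=(-1,b+1)$. Extend $P$ to $\bar\Omega$ by the constant $\gamma(a)/a$ outside $I$. Its Zygmund variation stays finite, since at most four intervals of a partition contain $a$ or $b$. Extend $\gamma$ by $\gamma(x)=\int_0^xP$, and let $f(x)=\int_0^x\gamma$.

By Proposition 4, $\psi=P^{-1/2}$ has finite Zygmund variation. Let $c_0=\inf\psi>0$. If $\ell$ is the chord of $\psi$ on $[s,t]$, then

$$|\log(\psi/\ell)|\le e(\psi;s,t)/c_0\quad\text{on }[s,t],\qquad\int_s^t\ell^{-2}=\frac h{\psi(s)\psi(t)}.$$

Since $k=\int_s^t\psi^{-2}$, it follows from (4.1) that (4.3) holds with $\mu=(2/c_0)(\omega-\omega(0))$. For $\lambda>0$, define

$$v(x)=\lambda xe^{|\mu(x)|}\psi(x),\qquad u(x)=\lambda xe^{|\mu(x)|}/\psi(x).$$

If $0\le s<t$ or $s<t\le0$, then (4.3) gives

$$u(s)/m\le\lambda se^{|\mu(t)|}\psi(t),\qquad m\,v(s)\le\lambda se^{|\mu(t)|}/\psi(t).$$

Hence, for some $c_1>0$ independent of $s,t,\lambda$,

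$$v(t)-u(s)/m\ge c_1\lambda h,\qquad u(t)-m\,v(s)\ge c_1\lambda h.\tag{4.4}$$

If $s<0<t$, then (4.4) holds directly from the signs of $v$ and $u$, after decreasing $c_1$, because $m$ and $\psi$ lie between positive constants. For the same reason, $q/k$ and $q/h$ are at most $Ch$. So (4.2) holds on $\Omega$ when $\lambda$ is large.

Let $L$ be furnished by Proposition 3. The set

$$\Omega_0=\{x\in\Omega\mid f_+'(x)\in\gamma(\Omega)\}$$

is open and contains $0$. A stable solution starting from $\Omega_0$ stays in $\Omega\times\gamma(\Omega)$, by monotonicity. Proposition 2 therefore shows that $\Omega_0=\{x\in\Omega\mid f_+'(x)=\gamma(x)\}$, which is closed in $\Omega$. Hence $\Omega_0=\Omega$. ∎

*Remark.* The unknowns can also be eliminated on an interval $[-\delta,\delta]$ containing the stationary point. Given $\kappa>0$, put $\kappa(t)=\kappa$ for $t\ne0$ and $\kappa(0)=0$. For a chain $t_0<\dots<t_N$ in $[-\delta,\delta]$, with $N\ge0$, set $v_0=u_0=-\kappa(t_0)$. Compute $(v_i,u_i)$ from $(v_{i-1},u_{i-1})$ by requiring equality in (4.2) for $s=t_{i-1}$, $t=t_i$.

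The condition of Theorem 1 holds if and only if, for some $\delta$ and $\kappa$, every chain gives $\max\{v_N,u_N\}\le\kappa(t_N)$. Necessity follows by induction along the chain. For sufficiency, let $v(t)$ and $u(t)$ be the suprema of $v_N$ and $u_N$ over the chains ending at $t$. Appending a point to a chain then gives (4.2).

## 5. Integrability of Second Derivatives

The estimates for $n\ge2$ will be derived for smooth Hamiltonians and carried to the limit.

**Proposition 5.** *There are $C^\infty$ Hamiltonians $H_j$ satisfying the global curvature assumption with the same $\alpha,\beta,\rho$, whose value functions $f_j$ are $C^\infty$ with positive definite Hessians, and such that $f_j\to f_+$ in $C^1$ on a ball about $0$. The gradients $\nabla H_j$ are locally bounded, uniformly in $j$. If the mixed second derivatives of $H$ are bounded near $(0,0)$, then those of the $H_j$ are uniformly bounded on a fixed neighborhood of $(0,0)$.*

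*Proof.* Let $X\times Y\subset U\times V$ be a compact convex neighborhood of $(0,0)$. Let $\Lambda$ be a Lipschitz constant on it for $\hat H=H+\frac\alpha2|x|^2-\frac\beta2|p|^2$. The function

$$\hat H_*(x,p)=\max_{x'\in X}\min_{p'\in Y}\{\hat H(x',p')-\Lambda|x-x'|+\Lambda|p-p'|\}$$

is concave–convex, globally Lipschitz, and equal to $\hat H$ on $X\times Y$ (cf. [11, Proposition 6]). Put $H_*=\hat H_*-\frac\alpha2|x|^2+\frac\beta2|p|^2$. Define $G_j$ in the same way from mollifications of $\hat H_*$ with radii tending to $0$.

The map $(x,p)\mapsto(\rho p-\nabla_xG_j,\nabla_pG_j)$ is continuous and strongly monotone with modulus $\sigma$, and its value at the origin is bounded in $j$. It therefore has a unique zero $(x_j,p_j)$, and these zeros are bounded. Any cluster point of them is a stationary point for $H_*$, hence is the origin, again by strong monotonicity. Set

$$H_j(x,p)=G_j(x_j+x,p_j+p)-G_j(x_j,p_j)-\rho p_j\cdot x.$$

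Then $H_j\to H_*$ locally uniformly, and the origin is stationary for $H_j$. The assertions about the derivatives of $H_j$ hold. Each system (2.1) is now a smooth, globally Lipschitz differential equation, and $|\dot z|\le c(1+|z|)$ with $c$ independent of $j$.

*Smoothness.* The linearization at the origin also satisfies (2.2), so it has no eigenvalues on the imaginary axis. The form $x\cdot y$ is positive definite on its stable subspace and negative definite on its unstable subspace. Both subspaces thus have dimension $n$. By the stable manifold theorem, the graph of $\nabla f_j$ is a smoothly immersed $n$-manifold.

Since the vector field is Lipschitz, (2.4) gives $(x-x')\cdot(y-y')\ge c_j|z-z'|^2$ on this manifold, with $c_j>0$. The projection onto $x$ is therefore a bijective local diffeomorphism. Hence $f_j$ is smooth and $\nabla^2f_j$ is positive definite.

*Convergence.* For the stable solution with $x(0)=a$, the growth bound and (2.4) give

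$$e^{-2c}(1+|z(t)|)^2\le\int_t^{t+1}(1+|z|)^2ds\le2+2|a||z(0)|/\sigma.$$

Taking first $t=0$ and then $t$ arbitrary, we see that these solutions and their speeds are bounded, uniformly in $j$ and for $a$ in bounded sets. Thus (2.5) holds on bounded sets with constants independent of $j$.

A subsequence of $f_j$ consequently converges locally in $C^1$ to a convex function $f$ whose gradient is injective. This $f$ is strictly convex, and it satisfies (2.3) for $H_*$, hence for $H$ near $0$. Proposition 2 gives $f=f_+$ near $0$. ∎

*Proof of Theorem 3.* Part (a), for $\nabla f_+$ and for its inverse, is contained in (2.5).

*Part (b) for $n=1$.* By Theorem 2, $f_+'$ is locally Lipschitz away from $0$. Being continuous and monotone, it is absolutely continuous near $0$. Follow the stable solution from a point $a>0$ until it reaches $0$, or for all time if it never does. Let $R$ bound its speed, and put $F(t)=\int_t^\infty\dot y^2ds$.

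At almost every time at which $f_+''(x)=\dot y/\dot x>K$, inequality (2.6) gives $\sigma KF\le\dot y^2\le R^2$. At such times, therefore,

$$F\le\frac{R^2}{\sigma K},\qquad|\dot y|\le\frac{-\dot F}{\sqrt{\sigma KF}}.$$

Integrating over these times, we get

$$\int_{(0,a)\cap\{f_+''>K\}}f_+''\,dx\le\int_0^{R^2/\sigma K}\frac{dF}{\sqrt{\sigma KF}}=\frac{2R}{\sigma K}.$$

The same argument applies to the left of $0$, and (1.6) follows.

*The smooth identities.* For the remaining cases use Proposition 5, and suppress the index $j$. Let $W$ be a small ball about $0$, and let $\chi\ge0$ be a smooth cutoff function equal to $1$ on $W$ and supported in $2W$. Constants $C$ will not depend on $j$ or $K$. Put

$$P=\nabla^2f,\qquad S=\operatorname{tr}P,\qquad w=\nabla_pH,\qquad A=-\nabla^2_{xx}H,\qquad B=\nabla^2_{pp}H,\qquad M_{ik}=\frac{\partial^2H}{\partial p_i\partial x_k},$$

the derivatives of $H$ being evaluated at $(x,-\nabla f(x))$. Then $A\ge\alpha I$ and $B\ge\beta I$. The divergence theorem gives $\int_{2W}S\le C$.

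One differentiation of (2.3) yields $Pw=\nabla_xH+\rho\nabla f$. Thus $w$ and $Pw$ are bounded on $2W$, uniformly in $j$. A second differentiation yields the Riccati equation

$$(w\cdot\nabla)P=PBP-A-M^{\mathsf T}P-PM+\rho P.\tag{5.1}$$

We also have

$$\operatorname{div}w=\operatorname{tr}M-\operatorname{tr}(BP).\tag{5.2}$$

*Part (b) for bounded mixed derivatives.* Here $|M|\le C$ on $2W$. Since $P(SI-P)$ is positive semidefinite,

$$N=S\operatorname{tr}(BP)-\operatorname{tr}(PBP)+\operatorname{tr}A\ge0.$$

For $K\ge0$, equations (5.1) and (5.2) give, almost everywhere,

$$\operatorname{div}\big((S-K)_+w\big)=\mathbf 1_{\{S>K\}}\big[K\operatorname{tr}(BP)-N+E_K\big],\qquad|E_K|\le CS.\tag{5.3}$$

Multiply by $\chi$ and integrate. The integral of the left side is bounded in absolute value by $\int S|w||\nabla\chi|\le C$.

The case $K=0$ therefore shows that $\int\chi N\le C$. We insert this bound in the case $K>0$ and use $\operatorname{tr}(BP)\ge\beta S$. The result is

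$$\int_{W\cap\{S>K\}}S\le C/K.\tag{5.4}$$

Thus the Hessians $\nabla^2f_j$ are uniformly integrable on $W$. They converge weakly in $L^1(W)$, and their limit is $\nabla^2f_+$. By weak lower semicontinuity, $\int_W(\Delta f_+-K)_+\le C/K$. Hence $\operatorname{meas}\{x\in W\mid\Delta f_+>2K\}\le C/K^2$, which gives (1.6).

*Part (c).* Let $n=2$ and $J=(\det P)^{1/2}$. When (5.1) and (5.2) are combined to compute $\operatorname{div}(Jw)$, the terms in $M$ cancel:

$$\operatorname{div}(Jw)=\tfrac12J\,[\,2\rho-\operatorname{tr}(BP)-\operatorname{tr}(P^{-1}A)\,].$$

Since $J\le S/2$, integration against $\chi$ gives $\int_WJS\le C$.

Fix $\varepsilon>0$. On $W\cap\{|x|\ge\varepsilon\}$, inequality (2.6) gives $w\cdot Pw\ge c:=\sigma^2\varepsilon^2/8$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $P$, and let $R$ bound $|w|$ and $|Pw|$. Then

$$c\le w\cdot Pw\le R^2/\lambda_1+R^2\lambda_2.$$

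So $\lambda_2\ge c/2R^2$ whenever $\lambda_1\ge2R^2/c$. It follows that $S^{3/2}\le C_\varepsilon(1+JS)$ on this set. Passing to the limit, we get $\nabla^2f_+\in L^{3/2}_{\rm loc}(W\setminus\{0\})$.

The Hessian of the convex function $f_+$ is a finite measure on $W$. It has no atom at $0$, because the divergence theorem bounds its mass on a disk of radius $\varepsilon$ by $C\varepsilon$. Hence $\nabla f_+\in W^{1,1}(W)$.

*The inverse map.* Let $H_*$ be as in the proof of Proposition 5, and put $\tilde H(p,x)=\rho x\cdot p-H_*(x,p)$. This function satisfies the global curvature assumption with $\alpha$ and $\beta$ exchanged. Its mixed derivatives are bounded near the origin if those of $H$ are. Near the origin its Hamiltonian system is (1.3), with the roles of $x$ and $p$ exchanged. The homeomorphism associated with $\tilde H$ is therefore the inverse of $-\nabla f_+$ near $0$, and the results just proved apply to it. ∎

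## 6. Examples

**Example 1.** This establishes the sharpness assertions of Theorem 3, for all $n,\alpha,\beta,\rho$. Let

$$L(x,\zeta)=\frac{|\zeta|^2}{2\beta}+\frac\alpha2|x|^2+|x_1|,\qquad H(x,p)=\frac\beta2|p|^2-\frac\alpha2|x|^2-|x_1|.$$

The mixed derivatives of $H$ vanish. The problem separates by coordinates, so $f_+(x)$ is the sum of a function $\phi(x_1)$ and a function of the other variables. By (2.3),

$$\rho\phi(s)+\tfrac\beta2\phi'(s)^2=s+\tfrac\alpha2s^2\qquad(s>0).$$

Since $\phi(s)=o(s)$, we have $\phi'(s)\sim(2s/\beta)^{1/2}$ as $s\downarrow0$. Differentiating the equation then gives $\phi''(s)\sim(2\beta s)^{-1/2}$. Thus $\nabla f_+$ has no Hölder exponent larger than $1/2$, and $\nabla^2f_+\notin L^2$ near $0$.

**Example 2.** We illustrate the class in Theorem 2. It contains every $P$ of bounded variation with $\inf P>0$, because $e(P;s,t)$ is at most the oscillation of $P$ on $[s,t]$. So $f_+''$ can jump on a dense countable set.

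The class also contains

$$P(x)=3+\sum_{j\ge0}2^{-j}\cos(2^jx).$$

Indeed $P\ge1$, and with $h=t-s$,

$$e(P;s,t)\le\sum_j2^{-j}\min\{2,\ 4^jh^2/8\}\le Ch.$$

This function is nowhere differentiable [6], hence of unbounded variation on every interval.

On the other hand, for $\nu\ge1$ and $I=[a,a+1]$, let

$$P(a+t)=2+t^\nu\sin(t^{-\nu}),\qquad P(a)=2.$$

This function is Hölder continuous of order $\nu/(\nu+1)$. Between the points $t=((j+1)\pi)^{-1/\nu}$ and $t=(j\pi)^{-1/\nu}$, it departs from its chord by at least $1/((j+1)\pi)$. Hence $Z(P;I)=\infty$. Changing $P$ on a null set does not help: by Proposition 4, a version with finite Zygmund variation would differ from $P$ only on a countable set, so the same departures would occur on nearby intervals. Thus, for every $\theta<1$, some strongly convex function of class $C^{2,\theta}$ is not the restriction of any $f_+$ to an interval $I\subset U_+\setminus\{0\}$.

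**Example 3.** The continuity properties of $f_+''$ in Theorem 2 do not extend to $n\ge2$. Let $f$ be any strongly convex function which is positively homogeneous of degree $2$ and has a Lipschitz gradient. Take $v(x)=\lambda x$ and $u(x)=\lambda\nabla f(x)$. By Euler's identity, the left side of (1.4) equals $2\lambda D(x',x)$. This exceeds the right side when $\lambda$ is large, since $D(x',x)\ge c|x'-x|^2$ and $|y'-y|\le C|x'-x|$. So every such $f$ occurs as $f_+$ near $0$.

In the plane one may take, in polar coordinates, $f=\frac12r^2(1+\varepsilon g(\vartheta))$. Here $g$ is any periodic function with bounded second derivative, and $\varepsilon$ is small. For suitable $g$, the Hessian of $f$ is discontinuous at every point, however it is modified on a null set.
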